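\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bR}{{\mathbb R}}

\title{\LARGE \bf Nearest-Neighbor Collision Avoidance in Multi-Robot Systems:\\
Power-Law Barriers Need Six Neighbors in the Plane and Twelve in Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many neighbors a robot has to react to for a repulsive collision avoidance behavior to be safe. Identical velocity-controlled robots move among disjoint static obstacles of their own size. Each robot adds power-law barrier repulsions from its $k$ nearest objects to a bounded lower-priority command. We prove that this prevents collisions for all teams if and only if $k$ is at least the kissing number, which is 6 in the plane and 12 in space. For $k\le2$, the failure is a sliding motion of three robots among three obstacles. For every other $k$ below the threshold, some large team collides from an open set of initial positions, whatever the lower-priority command does, and in space this requires no obstacle. Finally, one neighbor is shown to suffice if two robots repel each other only when each is the nearest object of the other.
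\end{abstract}

\section{Introduction}\label{sec1}

In behavioral control, the mission of a robot team is split into prioritized subtasks, and collision avoidance is placed on top \cite{antonelli}. The fixed-time schemes of Zhou et al.\ \cite{zhou20,zhou21} define this top behavior through a single object: each robot moves away from its nearest obstacle or teammate, and the formation command is projected onto the remaining directions. The analysis there follows one robot and one object. In a team, the nearest object changes, and a robot that retreats from one neighbor may advance on another that it ignores. This raises the question of how many neighbors the top behavior must take into account.

The two extremes have been studied. If all nearby pairs repel each other through a barrier potential, the total potential excludes collisions \cite{khatib,stipanovic,tanner}. At the other end, Cort\'es and Bullo \cite{cortes} related motion away from the closest neighbor to sphere packing, and a barrier built on the nearest agent is used in \cite{finite}. Intermediate rules with a fixed number $k$ of neighbors are attractive because they bound the load on each robot, and starlings appear to use six or seven \cite{ballerini}. The potential argument does not cover such rules, since robot $i$ may react to $j$ while $j$ ignores $i$. One might still expect an unbounded repulsion to be safe for every $k$, because the closest pair always reacts, and reacts most strongly. We know of no earlier work that decides for which $k$ this is true.

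This paper answers the question for sums of repulsions that grow like a power $h^{-\alpha}$, $\alpha\ge1$, of the gap $h$, with identical robots and disjoint static obstacles of the same size. The exact threshold is the kissing number, for every gain and every exponent. In particular, a team in free three-dimensional space whose members do nothing but flee from their eleven nearest neighbors can collide, and it does so from an open set of initial positions. The cause is the loss of reciprocity. We show that a handshake, which restores reciprocity, makes one neighbor sufficient. Without obstacles, and with a large enough gain, it also restores a prescribed clearance in a fixed time.

Sufficiency is the easy half of the threshold. It joins the usual potential argument to the packing bound familiar from nearest-neighbor graphs \cite{miller}. The main contribution is necessity. Its proof borrows equilibrium stresses from the rigidity theory of packings \cite{connelly} and the blow-up of a collision from celestial mechanics \cite{mcgehee}. The mechanism is akin to the way oblique reflection can drive a process into the corner of a wedge \cite{varadhan}.

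Section~\ref{sec2} recalls the kissing numbers and sets up the model. Section~\ref{sec3} develops the results, and Section~\ref{sec4} concludes. The colliding teams for $k\ge3$ are constructed in the Appendix.

\textit{Notation:} We write $x\cdot y$ for the Euclidean inner product, $\|x\|$ for the norm, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors, products $xy$ and powers $x^{-\alpha}$ are taken entry by entry.

\section{Preliminaries and Problem Setting}\label{sec2}

\subsection{Kissing Numbers}

The kissing number $\tau_m$ is the largest number of unit vectors in $\bR^m$ whose pairwise distances are at least $1$.

\begin{lemma}\label{lkiss}
$\tau_2=6$ and $\tau_3=12$.
\end{lemma}

The first value is elementary. The second is due to Sch\"utte and van der Waerden \cite{schutte}.

\subsection{Problem Setting}

Consider $n$ robots at $p_1,\dots,p_n\in\bR^m$, $m\in\{2,3\}$, and finitely many static obstacles at $p_{n+1},p_{n+2},\dots$. Robots and obstacles are called \textit{objects}. They are balls of a common diameter, which we take as the unit of length, and the obstacles are at least $1$ apart. For a robot $i$ and another object $j$, let
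\[
h_{ij}:=\|p_i-p_j\|-1,\qquad n_{ij}:=\frac{p_i-p_j}{\|p_i-p_j\|}.
\]
We call $h_{ij}$ a \textit{gap}. Let $N_k(i)$ consist of the $k$ other objects nearest to robot $i$, or all of them if there are fewer. The \textit{$k$-neighbor behavior} is
\begin{equation}\label{law}
\dot p_i=v_{io}+u_i,\qquad v_{io}:=\sum_{j\in N_k(i)}f(h_{ij})\,n_{ij}.
\end{equation}
Here $u_i$ is measurable and $\|u_i(t)\|\le V$. It stands for all lower-priority behaviors, such as a bounded formation velocity after a null-space projection.

\begin{assumption}\label{a1}
The gain $f:(0,\infty)\to[0,\infty)$ is continuous and bounded on $[1,\infty)$. There are $\kappa>0$ and $\alpha\ge1$ such that $h^\alpha f(h)\to\kappa$ as $h\to0$.
\end{assumption}

This covers the logarithmic barrier ($\alpha=1$) and the potential of \cite{khatib} ($\alpha=3$). It implies $\int_0^1f=\infty$.

Ties between neighbors are treated in the sense of Filippov \cite{filippov}. A choice of the sets $N_k(i)$ is a \textit{pattern at $p$} if it occurs at tie-free configurations arbitrarily close to $p$. A \textit{solution} is a locally absolutely continuous curve with positive gaps along which, almost everywhere, $\dot p-u$ is a convex combination of the vectors $(v_{1o},\dots,v_{no})$ given by the patterns at $p$. Solutions are taken to be maximal.

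\begin{definition}
A solution \textit{collides} if its smallest gap has infimum zero on a bounded time interval. A behavior is \textit{safe} if no solution collides, for any $n$, any obstacles and any $V$.
\end{definition}

The objective is to find all $k$ for which \eqref{law} is safe.

\begin{remark}
The avoidance velocity of \cite{zhou20} has the form \eqref{law} with $k=1$, a different gain, and an added feed-forward term $n_{ij}n_{ij}^\top\dot p_j$. We omit this term because it is not well defined between teammates. For two mutually nearest robots, the merged law of \cite{zhou20} would then be an algebraic loop that prescribes their relative velocity along $n_{ij}$ twice and leaves their common velocity along $n_{ij}$ undetermined.
\end{remark}

\section{Collision Avoidance with $k$ Neighbors}\label{sec3}

We first treat large and very small $k$, and then give a criterion that produces collisions in between.

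\subsection{Enough Neighbors}

\begin{lemma}\label{lsafe}
Under Assumption~\ref{a1}, \eqref{law} is safe if $k\ge\tau_m$.
\end{lemma}
\begin{proof}
There is $\delta>0$ such that no robot can have $\tau_m+1$ gaps smaller than $\delta$. Otherwise, a limit of such arrangements would give $\tau_m+1$ unit vectors at pairwise distance at least $1$. Hence $h_{ij}<\delta$ implies $j\in N_k(i)$ in every pattern.

Let $\chi$ be a continuous cutoff with values in $[0,1]$, equal to $1$ on $(0,\delta/2]$ and to $0$ on $[\delta,\infty)$. Let $U$ be the sum of $\int_{h_{ij}}^\infty\chi f$ over the unordered pairs that contain a robot. Then $\dot p=-\nabla U+b$ with $\|b_i\|\le V+k\sup_{h\ge\delta/2}f(h)$, so
\[
\dot U=-\|\nabla U\|^2+\nabla U\cdot b\le\|b\|^2/4 .
\]
Thus $U$ is bounded on bounded time intervals. As $\int_0^1f=\infty$, the gaps stay away from zero on them.
\end{proof}

\subsection{One or Two Neighbors}

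The next lemma does not need a barrier, so it also applies to bounded gains.

\begin{lemma}\label{lslide}
Let $k\in\{1,2\}$, and let $f$ be continuous and bounded below by a positive constant near $0$. Then \eqref{law} with $u=0$ has a colliding solution with three robots and three obstacles.
\end{lemma}
\begin{proof}
We work in a plane. Put the robots at the vertices of an equilateral triangle of side $1$. Put an obstacle at distance $1$ from each robot, in the outward radial direction turned by a small angle $\gamma>0$. Exactly six gaps vanish. In radial and tangential coordinates, the three normals at each robot are
\[
n_\pm=(\sqrt3/2,\pm1/2),\qquad n_o=-(\cos\gamma,\sin\gamma).
\]
Up to scale, their only linear relation has the coefficients $\sigma_\pm=\cos\gamma/\sqrt3\pm\sin\gamma$ and $\sigma_o=1$. A relation among the gradients of the six gaps would need $(\sigma_+/\sigma_-)^3=1$, which is false. So these gaps are local coordinates for the planar positions of the robots. Let $p(h)$ be the smooth curve on which all six equal $h$. By uniqueness, it keeps the threefold symmetry.

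We claim that $p(h(t))$ with $\dot h=-\epsilon f(h)$ is a solution if $\epsilon$ and $h(0)$ are small and positive. This proves the lemma, since $h$ reaches $0$ in finite time.

Say that a robot \textit{marks} the nearest of its three close objects if $k=1$, and the farthest of them if $k=2$. The mark determines $v_{io}/f(h)$, and the three possible values form a triangle. At $h=0$, the origin has barycentric coordinates $\sigma_l/\sum\sigma$ in this triangle for $k=1$, and $1-2\sigma_l/\sum\sigma$ for $k=2$. For small $\gamma$ these are close to $(0.27,0.27,0.46)$ and $(0.46,0.46,0.07)$. Hence the required value $-\epsilon p_i'(h)$ has barycentric coordinates in $(0,2/3)$, and they are the same for the three robots.

Split $\bR/\mathbb Z$ into three arcs with these lengths. Draw $\zeta$ uniformly, and let robot $i$ use the mark whose arc contains $\zeta+i/3$. The mean velocity is the required one. No arc contains all three points, so the robots never all mark their successors, or all their predecessors.

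It remains to see that every other assignment of marks is a pattern at $p(h)$. An assignment imposes strict inequalities among the six gaps. An obstacle gap is compared by only one robot, and is either only above or only below other gaps. So it lies on no cycle of inequalities. Two sides of the triangle are compared only by their common robot, so a cycle among the sides needs one of the two excluded assignments. The inequalities are therefore consistent. Since the gaps are local coordinates, they hold on open sets arbitrarily close to $p(h)$.
\end{proof}

\subsection{A Criterion for Collapse}\label{sec33}

A \textit{frame} is a placement of objects with all distances at least $1$. Its \textit{contacts} are the pairs with gap zero. We require that one robot $A$ has $k+1$ contacts, one of which is singled out as $l_0$, and that every other robot has at most $k$.

For a robot $i$ in a contact $l=\{i,j\}$, write $n_{il}:=n_{ij}$. The rigidity matrix $R$ maps robot velocities to the rates of the contact gaps:
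\[
(Rv)_l=\sum_{\text{robots }i\in l}n_{il}\cdot v_i .
\]
Let $\hat R$ be $R$ with the block $n_{Al_0}$ replaced by zero, and let $M:=R\hat R^\top$. The same formulas define these matrices near the frame. Suppose that $p$ is near the frame and that $l_0$ has the strictly largest gap among the contacts of $A$. Then $A$ ignores $l_0$, and no other contact is ignored by anyone. Objects that are not in contact contribute bounded terms. So the vector $h$ of contact gaps obeys
\begin{equation}\label{near}
\dot p=\hat R^\top f(h)+O(1),\qquad \dot h=Mf(h)+O(1).
\end{equation}

A frame is \textit{regular} in either of two cases.
\begin{itemize}
\item[(R1)] The rows of $R$ are independent. Then $I$ denotes the set of all contacts, and $\bar\xi:=\xi$ for $\xi\in\bR^I$.
\item[(R2)] The rows in the set $I$ of contacts other than $l_0$ are independent, and $h_{l_0}=\ell\cdot h_I+O(\|h_I\|^2)$ near the frame, for some $\ell\in\bR^I$. Then $\bar\xi$ denotes $\xi\in\bR^I$ extended by $\bar\xi_{l_0}:=\ell\cdot\xi$.
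\end{itemize}
The leading part of \eqref{near} is the homogeneous field
\[
X(\xi):=(M\bar\xi^{-\alpha})_I .
\]
If $X(c)=0$, then $DX(c)c=0$, so $DX(c)$ induces a linear map on the quotient $\bR^I/\bR c$.

\begin{lemma}\label{lcrit}
Let Assumption~\ref{a1} hold. Let $q_\eta$ be a smooth family of regular frames with the same contacts, the same $I$ and the same $\ell$, and with fields $X_\eta$. Suppose that some $c\in\bR^I$ with $\bar c>0$ satisfies:
\begin{itemize}
\item[(a)] $X_0(c)=0$, and $\bar c_{l_0}>c_l$ for the other contacts $l$ of $A$;
\item[(b)] $DX_0(c)$ is Hurwitz on $\bR^I/\bR c$;
\item[(c)] $\partial_\eta X_\eta(c)|_{\eta=0}$ is not in the range of $DX_0(c)$.
\end{itemize}
Then there is $\eta$ with the following property. With the obstacles of $q_\eta$, and for every $V\ge0$, all solutions that start in some nonempty open set collide.
\end{lemma}
\begin{proof}
Scale $c$ so that $\mathbf 1\cdot c=1$. On the hyperplane $\mathbf 1\cdot\xi=1$, consider
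\[
Y_\eta(\xi):=X_\eta(\xi)-(\mathbf 1\cdot X_\eta(\xi))\,\xi .
\]
The linearization of $Y_0$ at its zero $c$ is the map in (b). So $c$ continues smoothly to zeros $c_\eta$ of $Y_\eta$ with Hurwitz linearization. Write $X_\eta(c_\eta)=\mu(\eta)c_\eta$, where $\mu(0)=0$. Differentiation at $\eta=0$ gives
\[
DX_0(c)c_0'+\partial_\eta X_\eta(c)=\mu'(0)c,
\]
so $\mu'(0)\ne0$ by (c). Fix a small $\eta$ with $\mu(\eta)<0$.

A quadratic Lyapunov function gives a small closed ellipsoid $K$ around $c_\eta$ on whose boundary $Y_\eta$ points strictly inward. We take $K$ so small that, on $K$, we have $\bar\xi>0$, $\mathbf 1\cdot X_\eta<0$ and the ordering in (a).

Along a solution, put $s:=\mathbf 1\cdot h_I$ and $\xi:=h_I/s$. While $\xi\in K$ and $p$ is near $q_\eta$, \eqref{near} and Assumption~\ref{a1} give
\begin{align*}
\dot s&=\kappa s^{-\alpha}\big(\mathbf 1\cdot X_\eta(\xi)+o(1)\big),\\
\dot\xi&=\kappa s^{-\alpha-1}\big(Y_\eta(\xi)+o(1)\big).
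\end{align*}
The errors tend to zero as $p\to q_\eta$, uniformly in $\xi\in K$ and in $u$. Hence there are $\varrho,\beta,L>0$ such that, while $\|p-q_\eta\|\le\varrho$, the point $\xi$ cannot leave $K$ and
\[
\dot s\le-\beta s^{-\alpha},\qquad \|\dot p\|\le-L\dot s .
\]

Consider the initial positions with $s>0$, with $\xi$ in the interior of $K$, and with $\|p-q_\eta\|+Ls<\varrho$. They form an open set. It is nonempty because $p\mapsto h_I$ is a submersion at $q_\eta$, so that $h_I=sc_\eta$ is attained within distance $O(s)$ of $q_\eta$. From such a position, $\|p-q_\eta\|+Ls$ never increases. The estimates therefore persist, and $s$ reaches $0$ in finite time.
\end{proof}

\subsection{The Exact Threshold}

\begin{theorem}\label{main}
Let $m\in\{2,3\}$ and let Assumption~\ref{a1} hold.
\begin{itemize}
\item[(i)] The $k$-neighbor behavior \eqref{law} is safe if and only if $k\ge6$ for $m=2$, and $k\ge12$ for $m=3$.
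\item[(ii)] If $3\le k<\tau_m$, there are a team and a set of obstacles such that, for every $V\ge0$, all solutions that start in some nonempty open set collide, whatever $u$ is. For $m=3$, the set of obstacles can be taken empty.
\end{itemize}
\end{theorem}

Part (i) follows from Lemmas~\ref{lkiss}--\ref{lslide} and part (ii), which is proved in the Appendix. The idea is as follows. Robot $A$ is held by $k$ strongly compressed rows of robots, so it ignores one more neighbor $B$. Robot $B$ flees from $A$ and presses on a wedge, which compresses the rows. The rows are shaped so that their compression carries $A$ after $B$. The flight of $B$ thus feeds itself, and all the contact gaps close together.

\begin{remark}
The teams in (ii) are large and start with small gaps. We do not estimate their size or the probability of such a start. The theorem concerns the law \eqref{law}, and is not a lower bound for every conceivable controller.
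\end{remark}

\subsection{One Neighbor with a Handshake}

Let $j$ be the nearest object of robot $i$. In the \textit{handshake behavior}, $v_{io}:=f(h_{ij})n_{ij}$ if $j$ is an obstacle, or if $j$ is a robot whose nearest object is $i$. Otherwise $v_{io}:=0$. A robot thus needs one bit from its nearest teammate. The same selection of mutually best pairs is used in greedy matching \cite{preis}. Patterns and solutions are defined as before.

\begin{theorem}\label{hand}
Under Assumption~\ref{a1}, the handshake behavior is safe. Suppose also that there are no obstacles and that $f\ge n^3(2V+\delta/T)$ on $(0,\delta]$, for some $\delta,T>0$. Then, along every solution, all gaps are at least $\delta$ for $t\ge T$.
\end{theorem}
\begin{proof}
Let $h(t)$ be the smallest gap and $\mathcal E$ the set of pairs that attain it. For almost every $t$, all gaps in $\mathcal E$ have the derivative $\dot h$. Call a pair active if it produces a repulsion. In every pattern, a robot that belongs to a pair of $\mathcal E$ finds its nearest object in such a pair. An active pair acts on all of its robots, and at least one pair of $\mathcal E$ is active. So the robots that belong to pairs of $\mathcal E$ satisfy
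\[
\dot p_i=f(h)z_i+u_i,\qquad z_i:=\sum_{l\in\mathcal E,\ l\ni i}\lambda_ln_{il},
\]
where $\lambda_l\ge0$ and $\Lambda:=\sum\lambda_l\ge1$. Summing the gap rates with the weights $\lambda_l$ gives
\begin{equation}\label{hs}
\Lambda\dot h=f(h)\|z\|^2+z\cdot u .
\end{equation}
Multiplying by $f(h)$ and completing the square yields $f(h)\dot h\ge-nV^2/4$. Since $\int_0^1f=\infty$, no solution collides.

Now let there be no obstacles. Choose a root in each component of the graph $\mathcal E$, and let $w_i$ be the position of robot $i$ relative to its root. Then $z\cdot w=\Lambda(1+h)$ and $\|w\|^2\le n^3(1+h)^2$, so $\|z\|^2\ge\Lambda^2/n^3$. Also $z\cdot u\ge-2V\Lambda$. By \eqref{hs}, $\dot h\ge f(h)/n^3-2V$, which is at least $\delta/T$ whenever $h\le\delta$.
\end{proof}

\section{Conclusions}\label{sec4}

For identical robots with summed power-law barriers, reacting to the $k$ nearest objects is safe exactly when $k$ reaches the kissing number of the plane or of space. No choice of gain or exponent compensates for a smaller $k$, whereas a handshake makes one neighbor enough. These results concern the top-priority behavior and do not assert that the formation task converges. It remains open how small a robustly colliding team can be, what the planar threshold is without obstacles, and whether the threshold equals $\tau_m$ for $m>3$.

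\section*{Appendix: Proof of Theorem~\ref{main}(ii)}

Fix $3\le k<\tau_m$ and orthonormal vectors $e,e'$. Each obstacle below touches exactly one robot and is called a \textit{pin}. Weights $g$ on contacts are \textit{balanced} at robot $i$ if $\sum_lg_ln_{il}=0$. For $t\in\bR^m$ and a robot $J$, let $t_J$ be the team velocity that equals $t$ at $J$ and zero elsewhere.

\begin{lemma}\label{lframe}
There is a frame containing robots $A=0$, $B=e$, $B'=2e$ and $C=3e$, with \textit{leg contacts} $l_0=AB$, $l_1=BB'$ and $l_2=B'C$, that has the following properties.
\begin{itemize}
\item[(P1)] From $A$ leave $k$ further straight rows of robots, in directions $a_1,\dots,a_k$ whose span contains $e$. Each has length at least $2$ and ends at a robot that touches a pin.
\item[(P2)] If $(m,k)=(2,5)$, the six neighbors of $A$ form a regular hexagon, whose sides are the \textit{rim contacts}. In the other cases there is no rim. All remaining contacts are called \textit{body contacts}, and they involve neither $B$ nor $B'$.
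\item[(P3)] There are weights $\sigma>0$ on the body contacts that are balanced at every robot. Each robot other than $A,B,B'$ has two collinear or three pairwise nonparallel body contacts. The body contacts are connected to each other through robots other than $A$.
\item[(P4)] The body contacts of $C$ have weight $1$. One is with a robot at $C+e'$. The other, denoted by $*$, is with a pin at $C-e'$.
\item[(P5)] If $m=3$, every pin can be prolonged, directly away from its robot, into an infinite straight row with unit spacing. This creates no overlap and no contact other than those along the rows, and the rows have distinct directions.
\end{itemize}
\end{lemma}
\begin{proof}
\textit{Directions.} In the plane, let the $a_j$ make with $e$ the angles $\{\pm72^\circ,180^\circ\}$, $\{\pm72^\circ,\pm144^\circ\}$ or $\{\pm60^\circ,\pm120^\circ,180^\circ\}$, for $k=3,4,5$ respectively.

In space, let $e'=(1,0,0)$ and $e=(0,0,1)$. For $k=3$, use the first triple in the plane orthogonal to $e'$. For $k\ge4$, take the regular icosahedron with a vertex at $e$ whose five adjacent vertices have longitudes $18^\circ+72^\circ i$. Select $-e$ and the adjacent vertices of longitudes $90^\circ$, $234^\circ$ and $306^\circ$. These four positively span $\bR^3$. Add any $k-4$ further vertices other than $e$.

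In all cases, $\sum\sigma_ja_j=0$ for some $\sigma_j>0$. The angles among $e,a_1,\dots,a_k$ exceed $60^\circ$, except between adjacent vertices of the hexagon.

\textit{Near $C$.} Place a pin at $C-e'$. In space, start a row at $C$ in the direction $a_0:=e'$. The line $C+\bR e'$ is at distance more than $3/2$ from each ray $\bR_{\ge0}a_j$. Indeed, for $a_j=(x,y,z)$ the distance is $3$ if $z\le0$, and $3|y|/\sqrt{y^2+z^2}$ otherwise.

In the plane, place a robot at $C+e'$. Give it a pin in the direction $(e'-\sqrt3e)/2$, and start a row from it in the direction $a_0:=(e'+\sqrt3e)/2$. All these objects are at distance more than $1$ from the complement of the sector of half-angle $60^\circ$ around $e$, hence from the rays $\bR_{\ge0}a_j$, $j\ge1$. In both dimensions, give these contacts the weight $\sigma_0:=1$.

\textit{A coarse drawing.} Draw unit segments from the origin in the directions $a_0,\dots,a_k$, with weights $\sigma_0,\dots,\sigma_k$. If $m=3$, draw also the ray $-\bR_{\ge0}e'$. Away from these, draw $k-1$ tripods, each made of three unit segments of weight $1$ at angles of $120^\circ$. Join the free ends in pairs by disjoint polygonal paths, so that the drawing without the origin and the ray is a tree.

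Call the vertices of the paths, ends included, \textit{corners}. By inscribing fine polygons in wiggly smooth arcs, we arrange that each path has many corners, that all turning angles lie in $(0,\pi/2)$, and that the total turning of each path is as large as we wish. We can then weight the segments of the paths so that
\[
|\log(\sigma'/\sigma)|<\varphi/2
\]
at every corner, where $\varphi$ is its turning angle and $\sigma,\sigma'$ are the weights of its two segments.

If $t,t'$ are the incoming and outgoing unit directions, give the corner a pin in the direction of $\sigma t-\sigma't'$, with weight $\|\sigma t-\sigma't'\|$. This balances the corner. Its three weights are the sides of a triangle with one angle $\varphi$. By the law of tangents, half the difference of the other two angles has tangent
\[
\frac{|\sigma-\sigma'|}{\sigma+\sigma'}\cot\frac\varphi2<\frac12<\tan30^\circ .
\]
All angles of the triangle are thus below $120^\circ$, and the three contact directions make angles above $60^\circ$.

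If $m=3$, draw from each corner the ray in the direction of its pin. We make these rays disjoint from each other and from the rest of the drawing. First put the interior corners in general position. Then the planes of different corners are distinct. Moreover, each segment, and the ray $-\bR_{\ge0}e'$, either is collinear with one of the two segments at a given corner or meets the plane of that corner in at most one point. The ray of a corner lies in this plane, is parallel to neither of the two segments, and has a direction that depends injectively on $\sigma'/\sigma$. The ratios at any two corners can be varied independently. So almost every small change of the path weights gives rays that meet the drawing only at their own corners, do not meet each other, and have distinct directions, none equal to $-e'$.

\textit{Scaling.} Let $\Lambda$ be a large integer. Shift the segment along $a_0$, and the ray $-\bR_{\ge0}e'$ if present, by $O(1/\Lambda)$, so that after dilation by $\Lambda$ they start where prescribed near $C$. Since the paths bend at their interior corners, the lengths of their segments are independent functions of these corners. By the implicit function theorem, moving the corners by $O(1/\Lambda)$ makes all lengths multiples of $1/\Lambda$. Keep the segment weights and recompute the pins. The angle and disjointness conditions are open, so they persist.

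Now dilate by $\Lambda$, place robots at unit spacing along the segments, and place each pin at distance $1$ from its corner. Pieces with no common vertex in the coarse drawing are far apart. Two points at integer distances $i,j\ge1$ from a common vertex, seen at an angle of at least $60^\circ$, have squared distance at least $i^2-ij+j^2\ge1$. Equality holds throughout only for the rim. The objects near $C$ were checked above. This gives (P1)--(P5).
\end{proof}

Two facts are used in all the cases below. First, (P3) implies:
\begin{itemize}
\item[(U)] Weights on the body contacts that are balanced at all robots other than $A$ form a multiple of $\sigma$.
\end{itemize}
Second, suppose that $\hat R^\top x=0$, that robot $J$ touches a pin through the contact $l$, and that $t\perp n_{Jl}$. Turn the pin about $J$ so that $dn_{Jl}/d\eta=t$. Then
\begin{equation}\label{turn}
\partial_\eta(Mx)|_{\eta=0}=x_l\,R\,t_J .
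\end{equation}
Small turns of pins create no new contacts. By (P5), this remains true for the infinite rows.

\medskip
\noindent\textbf{Case A}: $(m,k)\ne(2,5)$, obstacles allowed.

\textit{Equilibrium.} Let $\theta>0$ be small. Turn the pin of $C$ and choose its weight $x_*$ so that $x_*n_{C*}=e'-\theta e$. Put $x=\sigma$ on the other body contacts and $x=\theta$ on the leg. Then $\hat R^\top x=0$, because $A$ ignores $l_0$. So $c:=x^{-1/\alpha}$ satisfies (a) once $\theta<\min_j\sigma_j$.

Let $R_0$ and $R_\theta$ be the body rows of $R$ before and after this turn, and let $S$ be the range of $R_0^\top$. A subscript $b$ denotes the body part of a vector, and subscripts $0,1,2$ denote its leg entries. We have $e_C\perp S$ and $R_\theta^\top x_b=-\theta e_C$, and the range of $R_\theta^\top$ lies in $S+\bR e_C$. From $M=R\hat R^\top$,
\begin{align}
g'\cdot Mg={}&(R_\theta^\top g_b'+g_2'e_C-g_0'e_A)\cdot(R_\theta^\top g_b+g_2e_C)\nonumber\\
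&+(g_0'-g_1')(g_0-g_1)+(g_1'-g_2')(g_1-g_2).\label{bil}
\end{align}

By (U), the kernel of $R_0^\top$ is $\bR\sigma$, and $e_A\notin S$. Write
\[
e_A=R_0^\top\rho+z,\qquad 0\ne z\perp S,\qquad \rho_*=0,
\]
where the last condition is met by subtracting a multiple of $\sigma$ from $\rho$. Neither $\rho$ nor $z$ depends on $\theta$, and $z\perp e_C$.

\textit{Regularity.} If $R^\top g=0$, then $g_0=g_1=g_2$ and $R_\theta^\top g_b+g_0(e_C-e_A)=0$. The inner product with $z$ gives $g_0=0$. The inner product with $e_C$ then gives $g_*=0$, and (U) gives $g=0$. So (R1) holds.

\textit{Stability.} Let $\omega_b:=x_b/\theta+\rho$ and $\omega_0=\omega_1=\omega_2:=1$. For small $\theta$, $\omega>0$. We have $R^\top\omega=-z$, which is orthogonal to $S+\bR e_C$. Hence $\omega^\top M=0$ by \eqref{bil}. The form
\[
Q(y):=(\omega y)\cdot M(xy)
\]
is therefore unchanged when a constant is added to $y$.

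We claim that $Q(y)>0$ for nonconstant $y$. Normalize $y_*=0$, and put $v:=R_0^\top(\sigma y_b)$ and $r:=R_0^\top(\rho y_b)$. By (U), $\|y_b\|$ and $\|r\|$ are at most $L\|v\|$, with $L$ independent of $\theta$. By \eqref{bil},
\[
Q(y)=\|v\|^2/\theta+r\cdot v-y_0\,e_A\cdot v+\theta E,
\]
where $E:=(y_0-y_1)^2+(y_1-y_2)^2+y_2^2\ge y_0^2/3$. Since $|y_0|\|v\|\le\frac{7}{8\theta}\|v\|^2+\frac{2\theta}7y_0^2$,
\[
Q(y)\ge\Big(\frac1{8\theta}-L\Big)\|v\|^2+\frac\theta7E .
\]
This proves the claim for small $\theta$, which we now fix.

In the linear system $\dot w=DX(c)w$, write $w=cy$, so that $\dot w=-\alpha M(xy)$. Let $\tilde y$ be the mean of $y$ with weights $\omega_lc_l$. The function $\frac12\sum\omega_lc_l(y_l-\tilde y)^2$ is positive definite on $\bR^I/\bR c$ and has derivative $-\alpha Q(y)$. This proves (b).

\textit{Transversality.} Let $z(i)$ be the component of $z$ at robot $i$. We have $z(A)\cdot e=\|z\|^2>0$, so $z(A)\cdot a_j\ne0$ for some $j$, by (P1). Since $R_0z=0$, the component of $z$ along $a_j$ is constant on that row. Its last robot $J$ thus has $t:=z(J)\ne0$, and $t$ is orthogonal to the normal of its pin contact $l$. Turn this pin as in \eqref{turn}. Then
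\begin{equation}\label{trans}
\omega\cdot\partial_\eta(Mx)=-x_l\|t\|^2\ne0 .
\end{equation}
The range of $DX(c)$ is orthogonal to $\omega$, so (c) holds and Lemma~\ref{lcrit} applies.

\medskip
\noindent\textbf{Case B}: $m=3$, no obstacles.

Take the family of Case A, with matrices $M_\eta$. Replace each pin by the first $N$ objects of its row in (P5), all of them robots. Let $M^N_\eta$ be the new matrix. Extend a vector $g$ from the old contacts to the new ones as follows: if $l$ is a pin contact, give the $i$-th contact of its row the value $g_l(N+1-i)/N$, where $l$ itself is the first. Under these weights, all robots of the row move at the same speed $g_l/N$. Hence $M^N_\eta g$ vanishes on the new contacts and equals
\[
(M_\eta+P/N)g
\]
on the old ones, where $P$ is the diagonal projector onto the pin contacts. The same holds for the transposes, since the added entries are symmetric.

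The kernel of $M_0$ is $\bR x$ by the positivity of $Q$, and $\omega\cdot x>0$. So $0$ is an algebraically simple eigenvalue of $M_0$. By \eqref{trans}, its derivative in $\eta$ is nonzero. The implicit function theorem gives $\eta_N\to0$ such that $M_{\eta_N}+P/N$ has right and left null vectors $x^N\to x$ and $\omega^N\to\omega$. For large $N$, their extensions are positive null vectors of $M^N_{\eta_N}$, and (a) holds with $c=(x^N)^{-1/\alpha}$.

For any matrix $M$ with right and left null vectors $x$ and $\omega$,
\[
(\omega y)\cdot M(xy)=-\frac12\sum_{l\ne l'}\omega_lM_{ll'}x_{l'}(y_l-y_{l'})^2 .
\]
So the form of $M^N_{\eta_N}$ is the form of $M_{\eta_N}+P/N$ plus positive multiples of $(y_l-y_{l'})^2$, one for each two consecutive contacts of a new row. The form of $M_{\eta_N}+P/N$ is invariant under adding constants and converges to $Q$. For large $N$, the total is thus positive for all nonconstant $y$, and (b) follows as in Case A.

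Turning a whole row changes only the old entries of the matrix. So \eqref{trans} persists by continuity, which gives (c). Finally, weights in the kernel of $R^\top$ vanish on each new row, starting from its free end. They then vanish everywhere, by (R1) for the pinned frame at $\eta_N$. Lemma~\ref{lcrit}, applied to the family centered at $\eta_N$, completes this case.

\medskip
\noindent\textbf{Case C}: $(m,k)=(2,5)$.

Call the five body contacts of $A$ \textit{spokes}. Near the frame, the spoke and rim gaps determine $A$ and its six neighbors smoothly up to a rigid motion, so they determine $h_{l_0}$. The weights $+1$ on the rim and $-1$ on all six contacts of $A$ are balanced everywhere. Hence $h_{l_0}=\ell\cdot h_I+O(\|h_I\|^2)$, where $\ell$ is $+1$ on the rim, $-1$ on the spokes and $0$ elsewhere. With $R_I$ denoting $R$ without the row $l_0$,
\[
X(\xi)=R_I\big(R_I^\top\xi^{-\alpha}+(\ell\cdot\xi)^{-\alpha}e_B\big).
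\]

\textit{Equilibrium.} For small $\theta>0$, define $F>0$ by
\[
F^{-1/\alpha}=6\theta^{-1/\alpha}-\sum_{j=1}^5\sigma_j^{-1/\alpha}.
\]
Then $F/\theta\to6^{-\alpha}\le1/6$ as $\theta\to0$. Let $x$ equal $\theta$ on the rim, $\theta+F$ on $l_1$ and $l_2$, $\sigma_j$ on spoke $j$, and $\sigma_j+\theta$ on the rest of row $j$. Adjust the direction and the weight of the pin at the end of each of the five rows by $O(\theta)$, to restore the balance there. Adjust the pin of $C$ so that $x_*n_{C*}=e'-(\theta+F)e$. Elsewhere put $x=\sigma$. Then
\[
R_I^\top x=-Fe_B .
\]
The vector $c:=x^{-1/\alpha}$ has $\ell\cdot c=F^{-1/\alpha}$, so (a) holds.

\textit{Regularity.} Let $R_I^\top g=0$, and choose $\nu$ so that $g':=g-\nu x$ vanishes on $*$. Then $R_I^\top g'=\nu Fe_B$, so $g'$ is balanced at all robots except possibly $B$. Starting from $C$ and using (P3), $g'$ vanishes on $l_2$, on $l_1$, and on all body contacts other than the spokes. Balance at the five rim robots other than $B$ makes $g'$ equal to a constant $\gamma$ on the rim and to $-\gamma$ on the spokes. Since $\sum_{j=1}^5a_j\ne0$, balance at $A$ gives $\gamma=0$. So $g'=0$ and $\nu=0$, and (R2) holds.

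\textit{Stability.} In $\dot w=DX(c)w$, write $w=cy$, $v:=R_I^\top(xy)$ and $y_0:=(\ell\cdot w)/(\ell\cdot c)$. Then $\dot w=-\alpha R_I(v+Fy_0e_B)$. Let $\tilde y$ be the mean of $y$ with weights $x_lc_l$, and let $W:=\frac12\sum x_lc_l(y_l-\tilde y)^2$. Then
\begin{equation}\label{wdot}
\dot W=-\alpha\,(v+F\tilde ye_B)\cdot(v+Fy_0e_B).
\end{equation}
Both factors are unchanged when a constant is added to $y$, so we normalize $y_*=0$.

The components of $v$ along $e$ at $C$, $B'$ and $B$ are
\[
(\theta+F)y_2,\quad(\theta+F)(y_1-y_2),\quad\theta\hat y-(\theta+F)y_1,
\]
where $\hat y$ is the average of $y$ over the two rim contacts of $B$. Their sum is $\theta\hat y$. At each rim robot, the tangential component of $v$ is $\pm\sqrt3\theta/2$ times the difference of $y$ on its two rim contacts. Every rim contact $l$ is at most two steps from one at $B$. So $\theta y_l$ is a combination of distinct coordinates of $v$ whose squared coefficients sum to at most $3+\frac13+\frac43+\frac43=6$. It follows that
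\begin{equation}\label{weak}
\theta|y_l|\le\sqrt6\,\|v\|
\end{equation}
on the rim, and the same bound holds on $l_1$ and $l_2$.

These contacts therefore contribute $O(\|v\|)$ to $v$, and so the body contacts do as well. By (U) and $y_*=0$, we get $|y_l|\le L\|v\|$ on the body contacts, with $L$ independent of small $\theta$. Thus \eqref{weak} holds for all $l\in I$ when $\theta$ is small, and $v\ne0$ unless $y=0$.

In $y_0$, the coefficient of each rim entry tends to $1/6$ and that of each spoke entry tends to $0$. Consequently, $F|\tilde y|$ and $F|y_0|$ are at most $(\sqrt6/6+o(1))\|v\|\le0.41\|v\|$. Since $1-2(0.41)-0.41^2>0$, \eqref{wdot} is negative for nonconstant $y$. This proves (b).

\textit{Transversality.} Let $D:=\mathrm{diag}(\alpha x_l/c_l)$, so that
\[
DX(c)w=-R_IR_I^\top\Big(Dw-\alpha\frac{\ell\cdot w}{\ell\cdot c}\,x\Big).
\]
Define $\omega$ by $R_IR_I^\top\omega=D^{-1}\ell$. As $D^{-1}x=c/\alpha$, the vector $\omega$ is orthogonal to the range of $DX(c)$.

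Put $z:=R_I^\top\omega$. Then $R_Iz=D^{-1}\ell$ is negative on the spokes and zero on the other body contacts. If $J_j$ is the last robot of row $j$, this gives $(z(J_j)-z(A))\cdot a_j<0$. Summing with the weights $\sigma_j$ eliminates $z(A)$. So $t:=z(J)\ne0$ for one of these robots $J$, and $t$ is orthogonal to the normal of its pin contact $l$. Turning that pin gives $\omega\cdot\partial_\eta X_\eta(c)=x_l\|t\|^2\ne0$ by \eqref{turn}, which is (c). Lemma~\ref{lcrit} applies.

Cases A and C cover the plane and Case B covers space, which proves Theorem~\ref{main}(ii).\hfill$\blacksquare$

\end{document}
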